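\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\ups}{\upsilon}
\newcommand{\uN}{\underline N}
\newcommand{\oN}{\overline N}
\newcommand{\un}{\underline n}
\newcommand{\on}{\overline n}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spn}{span}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf The Cost of an Unknown Covariance Operator in Functional Linear Models}
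\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of linear functionals of the slope in the functional linear model when the covariance operator is only known to lie, as a quadratic form, within a factor $d>1$ of a reference operator. For every compact ellipsoid of slopes, every functional bounded on it and every noise level $\sigma\geq0$, we give a closed formula for the sample size needed to reach a given accuracy, up to logarithmic factors. The lower bound uses Gaussian regressors and errors. The upper bound needs fourth moment conditions and uncorrelated errors. For slopes of Sobolev order $p$ and eigenvalues of order $j^{-2a}$, with $s=p+a>0$, the minimax rate is that of a white noise model with noise level $\sigma n^{-1/2}+n^{-s+o(1)}$, up to logarithms. For $\sigma=0$ this level is $n^{-s}\exp(-\sqrt{2s\tau\log n})$, where $\tau=\log\frac{d+1}{d-1}$. Hence, when $\sigma$ is polynomially smaller than $n^{1/2-s}$, not knowing the operator costs a power of $n$ in estimating a point value or a Fourier coefficient, however close $d$ is to one. We also obtain, up to logarithms and for all $\sigma\in[0,1]$, the minimax rates for prediction, for derivatives and in weak Sobolev norms.
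\end{abstract}

\noindent{\it Keywords:} Link condition, Unknown design, Modulus of continuity, Optimal rate of convergence, Galerkin method, Sobolev space.

\section{Introduction}\label{sec:intro}
The functional linear model is the basic tool for relating a real response $Y$ to a random curve $X$ (\cite{RS05}). With $X$ centered and taking values in $L^2[0,1]$, it reads
\begin{equation}\label{model}
Y=\langle X,\beta\rangle+\sigma\epsilon,\qquad \sigma\geq0,
\end{equation}
where the error $\epsilon$ is centered, has variance one and is uncorrelated with $X$. We observe $n$ independent copies of $(Y,X)$. The slope $\beta$ solves $\Ex[YX]=\Gamma\beta$, where $\Gamma$ is the covariance operator of $X$. Its estimation is therefore an inverse problem whose operator is unknown.

Optimal rates were obtained by \cite{CH06} and \cite{HH07} for principal components, and by \cite{CKS09} for splines. \cite{CJ10} treated a whole class of operators at once. They fix an orthonormal basis $\{\psi_j\}$ and positive weights $(\ups_j)$ with $\Lambda=\sum_j\ups_j<\infty$, and impose a link condition which implies
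\begin{equation}\label{link}
d^{-1}\|f\|_\ups^2\leq\langle\Gamma f,f\rangle\leq d\,\|f\|_\ups^2,\qquad
\|f\|_\ups^2:=\sum_{j}\ups_j\langle f,\psi_j\rangle^2 .
\end{equation}
For fixed $\sigma>0$ they show that a thresholded projection estimator attains the rate which is optimal when $\Gamma$ is known. Their results were extended to linear functionals by \cite{JS13} and made adaptive by \cite{CoJ12}. For a known design law, \cite{Me11} proved asymptotic equivalence to a white noise model under regularity conditions, and \cite{PWX24} characterized the minimax risk over ellipsoids. Fixed known operators are treated by \cite{JN18}.

These results do not determine the cost of not knowing $\Gamma$. Over an ellipsoid of squared radius $\rho$, the upper bound of \cite{CJ10} is proportional to $\sigma^2+\rho\Lambda$. Their lower bound holds for one fixed operator and vanishes with $\sigma$. In the inverse problems which inspired their method, the error in the operator contributes a term of its own to the minimax rate (\cite{EK01}, \cite{HR08}, \cite{JSw13}). Our objective is to find the corresponding term in model \eqref{model}.

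Let $\cF$ be an ellipsoid of slopes and let $N(r)$ be the number of its semi-axes of length at least $r$ in the norm $\|\cdot\|_\ups$. A linear functional $\ell$ has the modulus of continuity
\begin{equation}\label{modulus}
\Omega_\ell(r):=\sup\{\ell(h):\ h\in\cF,\ \|h\|_\ups\leq r\}.
\end{equation}
In a white noise model with noise level $r$, this is the order of the minimax error (\cite{Do94}). We show that, uniformly over the operators satisfying \eqref{link} and up to logarithmic factors, the accuracy $\Omega_\ell(r)$ is attainable exactly when $n$ exceeds
\begin{equation}\label{formula}
n(r):=\max_{q\geq0}\Bigl\{\Bigl(1+\frac{\sigma^2}{r^2}\Bigr)\prod_{j=0}^{q-1}N(r\kappa^{-j})\Bigr\}^{1/(q+1)},\qquad \kappa:=\frac{d-1}{d+1}.
\end{equation}
The formula does not depend on $\ell$. Its term $q=0$ gives the usual noise level $\sigma/\sqrt n$. When $N(r)\asymp r^{-1/s}$, the other terms add a noise level $n^{-s+o(1)}$, whereas with known $\Gamma$ the addition is at most $n^{-s-1/2}$, up to logarithms. We also determine the factor $n^{o(1)}$, and it depends on the constant $d$. The new term matters when the noise is small, or when the slope is a generalized function. For fixed $\sigma>0$ and slopes bounded in $L^2$ it is of lower or equal order, in agreement with the results above.

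The closest earlier work that we know concerns other regression problems. \cite{KV18} estimate the residual variance in dimension $D$, under an unknown well-conditioned covariance matrix, by estimating a polynomial approximation of its inverse. For a fixed accuracy $r$ they obtain upper and lower bounds of the form $D^{1-c/\log(1/r)}$ on the sample size. \cite{RLTV08} introduced higher order corrections of the bias caused by an unknown design density. Lower bounds which exploit an unknown design covariance were given for sparse and high-dimensional regression by \cite{CG17} and \cite{VG18}. Formula \eqref{formula} involves all the scales of an infinite-dimensional class together, and it holds at every accuracy and noise level.

Our proofs borrow from numerical analysis. The estimator is the momentum iteration of \cite{Po64}, run on fresh batches of data and on increasing subspaces as in the cascadic multigrid method of \cite{BD96}. The lower bound hides in $\Gamma$ many randomly rotated copies of the tridiagonal matrix which is least favorable for first order optimization methods (\cite{Ne04}).

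Section \ref{sec:gen} states the two bounds for general convex classes. Section \ref{sec:ex} derives the rates in the polynomial case, and Section \ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\section{Minimax properties, the general case}\label{sec:gen}
\subsection{Notations and assumptions.}
Let $\Hs$ be the completion of $L^2[0,1]$ under the norm $\|\cdot\|_\ups$. We write $|\cdot|$ for this norm and $(\cdot,\cdot)$ for its inner product. Under \eqref{link}, $|\cdot|$ is equivalent to the prediction norm, and $\langle X,\beta\rangle$ is defined as a mean square limit for every $\beta\in\Hs$. For example, if $X$ is a Brownian motion, these limits are the Wiener integrals.

\paragraph{Link condition.}
Fix $d>1$ and denote by $\cG_\ups^d$ the set of covariance operators satisfying \eqref{link}. We put
\[
\kappa:=\frac{d-1}{d+1},\qquad \tau:=\log(1/\kappa),\qquad \bar d:=\frac{d+d^{-1}}2,\qquad\lambda:=\frac{\kappa}{1+\kappa^2}<\frac12,
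\]
so that $\bar d(1-2\lambda)=1/d$ and $\bar d(1+2\lambda)=d$. The class $\cN_\ups^d$ of \cite{CJ10} is defined by $d^{-1}\|f\|_{\ups^2}\leq\|\Gamma f\|\leq d\|f\|_{\ups^2}$. It is contained in $\cG_\ups^d$ because the square root is operator monotone.

\begin{assumption}\label{ass}
The slope belongs to a compact convex set $\cF=-\cF\subset\Hs$, and $\Gamma\in\cG_\ups^d$. For some $\eta\geq3$ we have $\Ex\epsilon^4\leq\eta$ and $\Ex\langle X,f\rangle^4\leq\eta\langle\Gamma f,f\rangle^2$ for all $f$.
\end{assumption}

The set $\cF$ need not be related to the basis. Hence any injective covariance operator, with eigenfunctions $\psi_j$ and eigenvalues $\ups_j$, may serve as the reference in \eqref{link}.

Let $\ell$ be a linear functional on the span of $\cF$ which is bounded on $\cF$. Its minimax risk is
\[
\cR_n(\ell):=\inf_{\widehat\ell}\ \sup\ \bigl(\Ex|\widehat\ell-\ell(\beta)|^2\bigr)^{1/2},
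\]
where the supremum runs over all laws satisfying \eqref{model} and Assumption \ref{ass}. The estimator may depend on $\cF$, $\ups$, $d$, $\eta$ and $\sigma$. We write $\cR_n^G(\ell)$ when the supremum is restricted to Gaussian $X$ and independent Gaussian $\epsilon$. Thus $\cR_n^G\leq\cR_n$.

\paragraph{Dimension of the class.}
For $r>0$ let $\uN(r)$ be the largest dimension of a subspace whose closed ball of radius $r$ lies in $\cF$. Let $\oN(r)$ be the smallest dimension of a subspace at distance less than $r$ from every point of $\cF$. These functions invert the Bernstein and Kolmogorov widths, and $\uN\leq\oN<\infty$. For an ellipsoid
\begin{equation}\label{ell}
\cW_b^\rho:=\Bigl\{\sum_j\beta_j\psi_j:\ \sum_jb_j\beta_j^2\leq\rho\Bigr\},\qquad \ups_j/b_j\to0,
\end{equation}
both equal $N(r)=\#\{j:\rho\ups_j/b_j\geq r^2\}$.

We write $\un(r)$ for \eqref{formula} with $\uN$ in place of $N$. For $k\geq1$ we write $\on(r,k)$ for \eqref{formula} with $\oN$ in place of $N$ and $k(1+\sigma^2/r^2)$ in place of $1+\sigma^2/r^2$. Finally, let $L=L(r)$ be the smallest positive integer with $r\kappa^{-L}>\sup_{\beta\in\cF}|\beta|$. It grows like $\tau^{-1}\log(1/r)$.

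\subsection{The lower bound.}
A lower bound for one fixed operator cannot give \eqref{formula}, as Proposition \ref{prop:poly} below shows. We therefore use priors under which the slope and the operator are dependent.

\begin{theo}\label{theo:lower}
There is a constant $c>0$, depending only on $d$, with the following property. For every class $\cF$ as in Assumption \ref{ass}, every $\ell$, $\sigma\geq0$ and $r>0$,
\[
n\leq c\,\un(r)/L\quad\text{implies}\quad \cR_n^G(\ell)\geq c\,\Omega_\ell(r)/L .
\]
\end{theo}

\begin{rem}
Under our priors, the score $\langle X,h\rangle$ in a least favorable direction $h$ is connected to $Y$ through a chain of $q$ hidden directions. Along the chain the slope grows by the factor $1/\kappa$ at each step, so the $j$-th direction can be hidden in about $\uN(r\kappa^{1-j})$ dimensions. The sign of $\ell(\beta)$ is the product of the signs of all the links. Detecting it requires $n^{q+1}$ to exceed, roughly, the product in \eqref{formula}. By the Hahn--Banach theorem, Theorem \ref{theo:lower} also holds for estimating $\beta$ under any seminorm, with that seminorm in place of $\ell$ in \eqref{modulus}.\hfill$\square$
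\end{rem}

\subsection{The upper bound.}
Fix $r>0$ and put $r_j:=r\kappa^{j-L}$ for $0\leq j\leq L$. Choose a subspace $F_j$ of dimension $\oN(r_j)$ at distance less than $r_j$ from every point of $\cF$. By compactness we can take $F_j\subset L^2[0,1]$. Let $\Psi_j:=F_0+\dots+F_j$, so that $\Psi_0=\{0\}$. For the ellipsoid \eqref{ell} with $\ups_j/b_j$ non-increasing, we simply take $\Psi_j=\spn\{\psi_1,\dots,\psi_{N(r_j)}\}$.

Split the sample into disjoint batches $I_1,\dots,I_L$ of size $n_0=\lfloor n/L\rfloor$. Given a basis $\{e\}$ of $\Psi_j$ which is orthonormal in $\Hs$, define
\[
\widehat g_j(f):=\frac1{n_0}\sum_{i\in I_j}\bigl(Y_i-\langle X_i,f\rangle\bigr)\sum_e\langle X_i,e\rangle\,e .
\]
With $\varkappa:=\kappa^{1-1/(2L)}$ and $\widehat\beta_{-1}=\widehat\beta_0=0$, we set
\begin{equation}\label{est}
\widehat\beta_j:=\widehat\beta_{j-1}+\varkappa^2(\widehat\beta_{j-1}-\widehat\beta_{j-2})+\frac{1+\varkappa^2}{\bar d}\,\widehat g_j(\widehat\beta_{j-1}),\qquad \widehat\beta:=\widehat\beta_L .
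\end{equation}

\begin{theo}\label{theo:upper}
There is a constant $C$, depending only on $d$ and $\eta$, with the following property. Let $\sigma\geq0$, $r>0$, $k\geq1$ and $n\geq CL^4\,\on(r,k)$. Under Assumption \ref{ass}, the estimator \eqref{est} satisfies
\begin{equation}\label{biasvar}
|\Ex\widehat\beta-\beta|\leq CL^{3/2}r\qquad\text{and}\qquad \var\,(f,\widehat\beta)\leq CL^2\,\frac{r^2}{k}\,|f|^2\quad\text{for all }f\in\Hs .
\end{equation}
Moreover, for every $\ell$ there is $f\in\Hs$ such that $(f,\widehat\beta)$ estimates $\ell(\beta)$ with root mean squared error at most $CL^{3/2}\Omega_\ell(r)$.
\end{theo}

For ellipsoids the two theorems involve the same function.

\begin{coro}\label{coro}
Let $\cF$ be an ellipsoid \eqref{ell} and let $n(r)$ be given by \eqref{formula}. For all $\ell$, $\sigma\geq0$ and $r>0$,
\[
\cR_n(\ell)\leq CL^{3/2}\Omega_\ell(r)\ \text{ if }n\geq CL^4n(r),\qquad
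\cR_n^G(\ell)\geq \frac cL\,\Omega_\ell(r)\ \text{ if }n\leq \frac cL\,n(r).
\]
\end{coro}

\begin{rem}
Suppose $\|\beta\|^2\leq\rho$ on $\cF$. Then $\oN(r)\leq\rho\Lambda/r^2$. A geometric mean is at most its largest factor, so $\on(r,1)\leq1+(\sigma^2+\rho\Lambda)/r^2$. This recovers the quantity $\sigma^2+\rho\Lambda$ of \cite{CJ10} as a bound on \eqref{formula}.

Note that \eqref{est} inverts no empirical matrix, and that its last steps may take place in dimension larger than $n$. In these steps the bias keeps decreasing while the bound on the variance increases. Formula \eqref{formula} balances the two effects.\hfill$\square$
\end{rem}

\section{Pointwise estimation, prediction and derivatives}\label{sec:ex}
In this section we suppose that $\sigma\in[0,1]$, possibly depending on $n$, and that for some $s>0$
\begin{equation}\label{poly}
\uN(r)\asymp\oN(r)\asymp r^{-1/s}\qquad\text{as }r\to0 .
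\end{equation}
The main example is the {\it Sobolev case}. There $\{\psi_j\}$ is the trigonometric basis, $\ups_j=j^{-2a}$ with $a>1/2$, and $\cF=\cW_b^\rho$ with $b_j=j^{2p}$ and $p>-a$. Then \eqref{poly} holds with $s=p+a$. With the same $s$, it also holds for the sets $\{|\beta_j|\leq j^{-p-1/2}\text{ for all }j\}$, which describe H\"older classes in a wavelet basis.

We write $x_n\approx y_n$ if $(\log n)^{-C}y_n\leq x_n\leq(\log n)^Cy_n$ for all $n\geq C$, where $C$ does not depend on $n$ or $\sigma$. With $\log_+=\max(\log,0)$, define the effective noise level
\begin{equation}\label{rstar}
r_n^*=r_n^*(d):=\frac{\sigma}{\sqrt n}+n^{-s}\exp\Bigl\{-\Bigl(2s\tau\log_+\frac{n}{1+\sigma^2n^{2s}}\Bigr)^{1/2}\Bigr\}.
\end{equation}

\begin{prop}\label{prop:poly}
Under Assumption \ref{ass} and \eqref{poly}, the following holds uniformly in $\ell$.
\begin{itemize}
\item[(i)] We have $\cR_n(\ell)\approx\cR_n^G(\ell)\approx\Omega_\ell(r_n^*)$.
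\item[(ii)] If $\Gamma\in\cG_\ups^d$ is known, then for large $n$ the minimax risk is at most $(\log n)^C\,\Omega_\ell\bigl((\sigma+n^{-s})/\sqrt n\bigr)$.
\end{itemize}
\end{prop}

\begin{rem}
For a Fourier coefficient in the Sobolev case, $\Omega_\ell(r)\asymp r$. If $\sigma\leq n^{1/2-s-\varepsilon}$ for some $\varepsilon>0$, the minimax error is $n^{-s+o(1)}$ for every $d>1$, and it is smaller by a power of $n$ when $\Gamma$ is known. Knowing the operator to within one percent thus gives the same exponent as knowing it to within a factor of one hundred. If $s<1/2$, this regime includes every fixed $\sigma$.\hfill$\square$
\end{rem}

\paragraph{Pointwise estimation.}
For point values the loss occurs on the smaller class $\cN_\ups^d$ as well.

\begin{prop}\label{prop:point}
In the Sobolev case let $\ell(\beta)=\beta^{(l)}(x)$, where $x\in[0,1]$ and $l$ is an integer with $0\leq l<p-1/2$. Put $\vartheta=(p-l-1/2)/s$.
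\begin{itemize}
\item[(i)] We have $\cR_n(\ell)\approx (r_n^*)^\vartheta$. In particular, for $\sigma=0$,
\[
\cR_n(\ell)\approx n^{-(p-l-1/2)}\exp\bigl(-\vartheta\sqrt{2s\tau\log n}\,\bigr).
\]
\item[(ii)] If $\cG_\ups^d$ is replaced by $\cN_\ups^d$, there is $d_0\in(1,d)$ such that, for large $n$, the minimax risk lies between $(\log n)^{-C}r_n^*(d_0)^\vartheta$ and $(\log n)^{C}r_n^*(d)^\vartheta$.
\end{itemize}
\end{prop}

\begin{rem}
The thresholded projection estimator vanishes in dimension $m>n$. For $m\leq n$ it uses only the responses and the first $n$ scores. Let $X$ be Gaussian with eigenfunctions $\psi_j$, and let $h$ be carried by the frequencies $n<j\leq2n$. These data have the same law under $\beta=h$ and $\beta=-h$. The maximal pointwise error of the estimator is therefore at least of order $n^{-(p-l-1/2)}$. For $\sigma=0$ this exceeds the minimax risk by more than any power of $\log n$, on both classes of operators.\hfill$\square$
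\end{rem}

\paragraph{Prediction, derivatives and weak norms.}
We now consider the weighted norms $\|\beta\|_\omega^2=\sum_jj^{2t}\beta_j^2$ with $t<p$. Up to equivalence, $t=-a$ gives the prediction error, and an integer $t\geq0$ gives the $L^2$-error of the derivatives up to order $t$.

\begin{prop}\label{prop:norm}
In the Sobolev case, under Assumption \ref{ass} and for every $t<p$,
\[
\inf_{\widetilde\beta}\ \sup\ \bigl(\Ex\|\widetilde\beta-\beta\|_\omega^2\bigr)^{1/2}\approx\Bigl(\frac{\sigma^2}{n}\Bigr)^{(p-t)/(2s+1)}+n^{-(p-t)}+r_n^* .
\]
\end{prop}

\begin{rem}
The first term is the rate of \cite{CJ10}. The first two terms are lower bounds even for known $\Gamma$, and they dominate the third when $t\geq-a$. For prediction and for derivatives, the unknown operator therefore costs at most logarithmic factors, at every noise level. For $t<-a-1/2$ the third term dominates.\hfill$\square$
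\end{rem}

\section{Concluding remarks and perspectives}\label{sec:concl}
We have determined, up to logarithmic factors, the cost of knowing the covariance operator only through the link condition \eqref{link}. For linear functionals on an ellipsoid it is summarized by the single function \eqref{formula}.

Our bounds differ by powers of $L$. These are powers of $\log n$ in the polynomial case, but they can be large when the eigenvalues decay exponentially and the noise is exponentially small. The bounds also fail to match when $\uN$ and $\oN$ have different orders, as for Besov balls with integrability index below two. Finally, the estimator depends on $d$ and on the class. Since $d$ enters the rate, it would be of interest to know whether one can adapt to it.

\appendix
\section{Appendix: Proofs}
\subsection{Proofs of Section \ref{sec:gen}}
The identity $(Sf,g)=\langle\Gamma f,g\rangle$ is a bijection between $\cG_\ups^d$ and the self-adjoint operators $S$ on $\Hs$ with spectrum in $[1/d,d]$. Indeed, let $[S]$ be the matrix of $S$ in the orthonormal basis $\{\ups_j^{-1/2}\psi_j\}$ of $\Hs$, and let $D=\mathrm{Diag}(\ups)$. Then $\Gamma$ has the matrix $D^{1/2}[S]D^{1/2}$ in the basis $\{\psi_j\}$, and this matrix is nuclear.

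The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $d$, and in the upper bound also on $\eta$. We write $\TV$ for the total variation distance. Lemma \ref{lem:chain} is proved at the end of this section.

\paragraph{Proof of the lower bound.}
\begin{proof}[Proof of Theorem \ref{theo:lower}]
Suppose $n\leq c_0\un(r)/L$ with $c_0$ small. Fix $h\in\cF$ with $0<|h|\leq r$. It suffices to show $\cR_n^G(\ell)\geq c|\ell(h)|/L$. Put $A=1+\sigma^2/r^2$ and $N_j=\uN(r\kappa^{1-j})$. Let $V_j$ be a subspace of dimension $N_j$ whose ball of radius $r\kappa^{1-j}$ lies in $\cF$. Let $q$ attain the maximum defining $\un=\un(r)$, so that $\un^{q+1}=AN_1\cdots N_q$.

If $q=0$ and $c_0\leq1/4$, then $\sigma^2/r^2\geq3n$. For $S=I$, the Kullback--Leibler divergence between the samples with slopes $h$ and $-h$ is $2n|h|^2/\sigma^2\leq2/3$. Le Cam's two-point bound (\cite{Ts09}, Chapter 2) gives the claim.

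Now let $q\geq1$. Maximality gives $\un^{q+1}\leq\un^qN_q$. Hence $N_1\geq\dots\geq N_q\geq\un\geq1$, and so $q\leq L$. The risk is non-increasing in $n$. After multiplying $n$ by a constant and decreasing $c_0$, we may therefore assume that $n$ exceeds any given constant.

{\it Step 1: the subspaces.} Put $u=h/|h|$. Choose first $E_{q+1}\subset V_q$ of dimension $16n$. Then, for $j=q,\dots,1$, choose $E_j\subset V_j$ of dimension $\lfloor N_j/(2q)\rfloor$. We require each of these spaces to lie in $\ker\ell$ and to be orthogonal to $u$ and to those chosen before. This is possible because $2+16n+\sum_{i=j}^q N_i/(2q)\leq N_j$. Since $N_j\geq qn/c_0$, we also have
\begin{equation}\label{dims}
M_j:=\dim E_j-n+1\geq N_j/(4q)\geq2n,\qquad1\leq j\leq q .
\end{equation}
Let $E=\R u\oplus E_1\oplus\dots\oplus E_{q+1}$. All operators $S$ below equal $\bar dI$ on $E^\perp$. Hence $X$ is a function of an independent variable with a fixed law and of the Gaussian vector $Z\in E$ defined by $(Z,f)=\langle X,f\rangle$, $f\in E$. It is enough to consider samples of $(Z,Y)$.

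{\it Step 2: the priors.} For $1\leq j\leq q$ let $t_{1j},\dots,t_{nj}$ be a uniformly distributed orthonormal system in $E_j$, independently for different $j$. Given $\zeta\in\{-1,1\}^n$, put $t_{i0}=\zeta_iu/\sqrt n$ and
\begin{equation}\label{S}
Uf:=\sum_{i=1}^n\sum_{j=1}^q(f,t_{ij})\,t_{i,j-1},\qquad S:=\bar d\,\{I-\lambda(U+U^*)\}.
\end{equation}
The operator $U$ maps $E_j$ contractively into $E_{j-1}$, where $E_0=\R u$. Thus $\|U\|\leq1$ and $S$ has its spectrum in $[1/d,d]$.

Put $\bar t_j=n^{-1/2}\sum_it_{ij}$. If all the $\zeta_i$ have the same sign $\pm$, then $\bar t_0=\pm u$. In this case $U\bar t_j=\bar t_{j-1}$ and $U^*\bar t_{j-1}=\bar t_j$ for $1\leq j\leq q$, while $U\bar t_0=U^*\bar t_q=0$. The numbers $y_j=(\kappa^{-j}-\kappa^{j+2})/(1-\kappa^2)$ satisfy $y_{-1}=0$, $y_0=1$ and $y_j=\lambda(y_{j-1}+y_{j+1})$. Let $\alpha=\delta|h|/q$, where $\delta>0$ is a small constant depending on $d$. Then
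\[
\beta^\pm:=\alpha\sum_{j=0}^qy_j\bar t_j\qquad\text{satisfies}\qquad S\beta^\pm=\gamma\bar t_q,\quad\gamma:=\bar d\lambda\alpha y_{q+1}\leq C\delta r\kappa^{-q}.
\]
Each of the $q+1$ summands of $\beta^\pm$ lies in $(C\delta/q)\cF$. For small $\delta$ we therefore have
\begin{equation}\label{sep}
\beta^\pm\in\tfrac12\cF\qquad\text{and}\qquad\ell(\beta^\pm)=\pm\delta\ell(h)/q .
\end{equation}

We first work with a larger noise level. Put $R=r\kappa^{1-q}$, $\widetilde\sigma^2=\sigma^2+R^2/64$ and $v^2=\widetilde\sigma^2+\gamma\alpha y_q$. For arbitrary $\zeta$, let $(Z,Y)$ be centered Gaussian with
\[
\cov(Z)=S,\qquad\cov(Z,Y)=\gamma\bar t_q,\qquad\var(Y)=v^2 .
\]
Since $\gamma/v\leq C\delta$, for small $\delta$ the covariance matrix of $(Z,Y/v)$ is at least $I/(2d)$. Let $P_\zeta$ be the law of an $n$-sample, averaged over the $t_{ij}$. Write $P_\pm$ for the two constant sign vectors. Because $(S\beta^\pm,\beta^\pm)=\gamma\alpha y_q$, the law $P_\pm$ is a mixture of models \eqref{model} with slope $\beta^\pm$ and noise level $\widetilde\sigma$.

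{\it Step 3: changing one sign.} Let $\zeta$ and $\zeta'$ differ only in coordinate $i$. Condition on all $t_{i'j}$ with $i'\neq i$. For $1\leq j\leq q$ let $E_j'$ be their orthogonal complement in $E_j$, which has dimension $M_j$. Then $t_{i1},\dots,t_{iq}$ are independent and uniform on the unit spheres of $E_1',\dots,E_q'$.

Let $Z_j$ be the projection of $\bar d^{-1/2}Z$ on $E_j'$. Let $W$ consist of the remaining components of $Z$ together with $Y/v$. Given also the $t_{ij}$, each $Z_j$ is standard normal. The matrix $\cov(W)\geq I/(2d)$ depends neither on $\zeta_i$ nor on the $t_{ij}$. The only non-zero covariances between $W,Z_1,\dots,Z_q$ are $\cov(Z_j,Z_{j+1})=-\lambda t_{ij}t_{i,j+1}^\top$ and
\[
\cov\bigl((Z,u),Z_1\bigr)=-\lambda(\bar d/n)^{1/2}\zeta_it_{i1},\qquad
\cov(Y/v,Z_q)=\gamma v^{-1}(\bar dn)^{-1/2}t_{iq}.
\]
We can therefore realize $W$ as $(2d)^{-1/2}(Z_0u,Z_{q+1})+W'$. Here $Z_0$ and $Z_{q+1}$ are uncorrelated real standard normal variables, and $W'$ is Gaussian, independent of $Z_0,\dots,Z_{q+1}$, with a law that does not depend on $\zeta_i$ or the $t_{ij}$. The vector $(Z_0,\dots,Z_{q+1})$ is as in Lemma \ref{lem:chain}, with
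\[
\lambda_0^2=\frac{2d\bar d\lambda^2}{n},\qquad\lambda_q^2=\frac{2d\gamma^2}{\bar dv^2n}.
\]
Both numbers are at most $1/(5\sqrt n)$ for large $n$. The lemma bounds the conditional distance in total variation. By convexity it also bounds $\TV(P_\zeta,P_{\zeta'})$.

We now change the $n$ signs one at a time. Using \eqref{dims} and $\gamma^2/v^2\leq C\kappa^{-2q}/A$, we get
\[
\TV(P_+,P_-)^2\leq Cn\,\frac{\gamma^2}{v^2}\prod_{j=1}^q\frac{Cqn}{N_j}\leq\frac{(Cqn)^{q+1}}{AN_1\cdots N_q}=\Bigl(\frac{Cqn}{\un}\Bigr)^{q+1}\leq\frac14
\]
for small $c_0$.

{\it Step 4: return to the noise level $\sigma$.} Let $\beta'$ be an independent centered Gaussian vector in $E_{q+1}$ with covariance $R^2I/(256n)$. Let $P'_\pm$ be the mixture law of the sample with slope $\beta^\pm+\beta'$, operator \eqref{S} and noise level $\sigma$. Denote by $\mathbf Z$ the $n\times16n$ matrix of the components of the regressors in $E_{q+1}$. Its entries are independent $N(0,\bar d)$ variables, and under $P_\pm$ it is independent of the rest of the data.

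Given $\mathbf Z$, the vector $\mathbf Z\beta'$ is Gaussian with covariance $R^2\mathbf Z\mathbf Z^\top/(256n)$. The smallest singular value of an $n\times M$ standard Gaussian matrix is at least $\sqrt M-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ (\cite{DS01}, Theorem II.13). Since $\bar d\geq1$, this covariance is at least $R^2I/64$ with probability at least $1-e^{-n/2}$.

On this event we obtain $P'_\pm$ from $P_\pm$ by adding to the responses a centered Gaussian vector with covariance $R^2\mathbf Z\mathbf Z^\top/(256n)-R^2I/64$. The operation is the same for both signs. Thus $\TV(P'_+,P'_-)\leq1/2+e^{-n/2}$.

Finally, $\Ex|\beta'|^2=R^2/16$, and Chebyshev's inequality gives $P(|\beta'|>R/2)\leq1/n$. We condition the priors on $|\beta'|\leq R/2$. For large $n$ the distance between the two mixtures remains at most $3/4$. By \eqref{sep}, the conditioned priors are carried by $\cF$, and $\ell$ takes the values $\pm\delta\ell(h)/q$ under them. Le Cam's bound completes the proof.
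\end{proof}

\paragraph{Proof of the upper bound.}
\begin{proof}[Proof of Theorem \ref{theo:upper}]
Let $\Pi_j$ be the orthogonal projection of $\Hs$ on $\Psi_j$. We have $|\beta-\Pi_j\beta|\leq r_j$, $\dim\Psi_j\leq L\oN(r_j)$ and $\widehat\beta_j\in\Psi_j$. Put
\[
J:=\frac{1+\varkappa^2}{2\varkappa}\,(I-S/\bar d),\qquad\text{so that}\qquad\|J\|\leq\frac{1+\varkappa^2}{2\varkappa}\cdot\frac{2\kappa}{1+\kappa^2}\leq1-\frac cL .
\]
The last inequality holds because $\varkappa-\kappa\geq\kappa\tau/(2L)$ and the derivative of $x/(1+x^2)$ is bounded below on $[\kappa,\sqrt\kappa]$. Consequently
\[
\|(x,y)\|_*^2:=|x|^2-2\varkappa(x,Jy)+\varkappa^2|y|^2
\]
defines a Hilbert norm on $\Hs\times\Hs$, whose square lies between $(c/L)(|x|^2+|y|^2)$ and $2(|x|^2+|y|^2)$.

For $x,y\in\Psi_j$ let $T_j(x,y)=(x',x)$ with $x'=2\varkappa\Pi_jJx-\varkappa^2y$. Since $x'$ and $y$ lie in $\Psi_j$,
\begin{equation}\label{energy}
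\|T_j(x,y)\|_*^2=(x',x'-2\varkappa\Pi_jJx)+\varkappa^2|x|^2=\varkappa^2\{|x|^2-(x',y)\}=\varkappa^2\|(x,y)\|_*^2 .
\end{equation}
The spaces $\Psi_j$ increase, so \eqref{energy} can be iterated. We shall also use $\varkappa^i\leq\kappa^{i-1/2}$ for $0\leq i\leq L$.

Write $\widehat g_j(\widehat\beta_{j-1})=\Pi_jS(\beta-\widehat\beta_{j-1})+\xi_j$. The error is uncorrelated with $X$ and the batches are independent, so the $\xi_j\in\Psi_j$ are martingale differences. The moment conditions and the Cauchy--Schwarz inequality give
\begin{equation}\label{noise}
\Ex(f,\xi_j)^2\leq w_j|f|^2,\qquad w_j:=\frac C{n_0}\bigl(\sigma^2+\Ex|\widehat\beta_{j-1}-\beta|^2\bigr).
\end{equation}
Consider the pair $e_j=(\widehat\beta_j-\Pi_j\beta,\ \widehat\beta_{j-1}-\Pi_j\beta)\in\Psi_j\times\Psi_j$, with $e_0=0$. Put $\Delta_j=(\Pi_j-\Pi_{j-1})\beta$, so that $|\Delta_j|\leq r_j/\kappa$. The recursion \eqref{est} becomes
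\begin{equation}\label{rec}
e_j=T_j\{e_{j-1}-(\Delta_j,\Delta_j)\}+\frac{1+\varkappa^2}{\bar d}\bigl(\Pi_jS(\beta-\Pi_j\beta)+\xi_j,\ 0\bigr).
\end{equation}

{\it The bias.} From \eqref{energy} and \eqref{rec} we get $\|\Ex e_j\|_*\leq\varkappa\|\Ex e_{j-1}\|_*+Cr_j$. Hence $\|\Ex e_j\|_*\leq C\sum_{i\leq j}\varkappa^{j-i}r_i\leq CLr_j$, and
\[
|\Ex\widehat\beta_j-\beta|\leq CL^{3/2}r_j,\qquad 0\leq j\leq L .
\]
For $j=L$ this is the first part of \eqref{biasvar}.

{\it The variance.} Let $v_j=\Ex\|e_j-\Ex e_j\|_*^2$. By \eqref{energy}--\eqref{rec} and the bias bound,
\[
v_j\leq\varkappa^2v_{j-1}+CL\oN(r_j)\,w_j,\qquad w_j\leq\frac C{n_0}\bigl(\sigma^2+L^3r_j^2+Lv_{j-1}\bigr).
\]
Put $u_j=\sigma^2+L^3r^2+L\kappa^{2(L-j)}v_j$. Then $\kappa^{2(L-j)}w_j\leq Cu_{j-1}/n_0$. For some constant $C_1$, and with $\nu=n_0/(C_1L^3)$, it follows that
\[
u_j\leq\Bigl(\kappa^{-1/L}+\frac{C_1L^2\oN(r_j)}{n_0}\Bigr)u_{j-1}\leq\kappa^{-1/L}\Bigl(1+\frac1L\Bigr)\max\Bigl\{1,\frac{\oN(r_j)}\nu\Bigr\}\,u_{j-1}.
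\]
The condition on $n$ ensures $\nu\geq\on(r,k)$. Since $\oN$ is non-increasing, for some $q\geq0$ we have
\[
\prod_{j=1}^L\max\Bigl\{1,\frac{\oN(r_j)}\nu\Bigr\}=\nu^{-q}\prod_{i=0}^{q-1}\oN(r\kappa^{-i})\leq\frac{\nu}{k(1+\sigma^2/r^2)} .
\]
As $u_0\leq L^3(\sigma^2+r^2)$, we obtain $u_j\leq CL^3\nu r^2/k$. Hence $\kappa^{2(L-j)}w_j\leq Cr^2/k$ for all $j$.

By \eqref{rec} and \eqref{energy}, $\widehat\beta-\Ex\widehat\beta=\sum_jK_j\xi_j$ with deterministic operators $K_j$ on $\Psi_j$ of norm at most $C\sqrt L\,\kappa^{L-j}$. Therefore $\var\,(f,\widehat\beta)\leq\sum_j\|K_j\|^2w_j|f|^2\leq CL^2r^2|f|^2/k$.

{\it The functional.} Let $\|\cdot\|_\cF$ be the gauge of $\cF$, and give $\spn(\cF)\times\Hs$ the norm $\max(\|g\|_\cF,|g'|/r)$. On the diagonal, the functional which sends the pair $(h,h)$ to $\ell(h)$ has norm $\Omega_\ell(r)$. A Hahn--Banach extension yields $f\in\Hs$ with
\begin{equation}\label{HB}
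\sup_{h\in\cF}|\ell(h)-(f,h)|+r|f|\leq\Omega_\ell(r).
\end{equation}
Together with \eqref{biasvar}, this proves the last assertion.
\end{proof}

\paragraph{Technical assertion.}
\begin{lem}\label{lem:chain}
Let $n,q\geq1$, $M_0=M_{q+1}=1$ and $M_1,\dots,M_q\geq2n$. Let $\lambda_0,\dots,\lambda_q$ be real numbers with $|\lambda_j|\leq\lambda<1/2$ for $0<j<q$ and $\lambda_0^2,\lambda_q^2\leq1/(5\sqrt n)$. Put $t_0=\pm1$ and $t_{q+1}=1$, and let $t_j$, $1\leq j\leq q$, be independent and uniform on the unit spheres of $\R^{M_j}$. Given $t$, let $Z_j\in\R^{M_j}$, $0\leq j\leq q+1$, be jointly Gaussian and centered, with
\[
\cov(Z_j)=I,\qquad\cov(Z_j,Z_{j+1})=\lambda_jt_jt_{j+1}^\top,\qquad\cov(Z_i,Z_j)=0\ \text{ for }|i-j|>1 .
\]
Let $Q_\pm$ be the law of $n$ conditionally independent copies, averaged over $t_1,\dots,t_q$. Then
\[
\TV(Q_+,Q_-)^2\leq6n\lambda_0^2\lambda_q^2\,(1-4\lambda^2)^{1-q}\prod_{j=1}^q\frac n{M_j}.
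\]
\end{lem}

\begin{proof}
Write the covariance matrix as $I+K_t$, where $\|K_t\|<1$. Let $p_t$ be the density of the $n$-sample with respect to the standard Gaussian law. Gaussian integration gives $\int p_tp_{t'}=\det(I-K_tK_{t'})^{-n/2}$.

Let $t$ and $t'$ be independent, now with uniform random signs $t_0$ and $t_0'$. Put $z_j=t_j^\top t_j'$. The Cauchy--Schwarz inequality gives
\[
\TV(Q_+,Q_-)^2\leq\Ex\bigl[z_0\det(I-K_tK_{t'})^{-n/2}\bigr].
\]
Let $H$ be the symmetric tridiagonal matrix of order $q+2$ with zero diagonal and off-diagonal entries $\lambda_j$, and let $G=\mathrm{Diag}(z)$. Then
\[
\det(I-K_tK_{t'})=\det(I-HGHG)=\det(I-HG)\det(I+HG)=D_0^2 .
\]
Here $D_{q+2}=D_{q+1}=1$ and $D_j=D_{j+1}-x_jD_{j+2}$, with $x_j=\lambda_j^2z_jz_{j+1}$.

We use the classical expansion of a continued fraction (see \cite{Fl80}). The ratios $\varrho_j=D_{j+1}/D_j$ satisfy $\varrho_j=(1-x_j\varrho_{j+1})^{-1}$, and $D_0^{-n}=\prod_{j=0}^q\varrho_j^n$. Expand the powers of $\varrho_0,\varrho_1,\dots$ in turn by the binomial series. All the series converge absolutely because $|x_j|<1/4$. With $B(k)=\binom{n+k-1}{k}$, the result is
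\[
D_0^{-n}=\sum_{k_0,\dots,k_q\geq0}c_k\prod_{j=0}^qx_j^{k_j},\qquad
c_k=B(k_0)\prod_{j=1}^q\binom{k_{j-1}+k_j}{k_j}\frac{B(k_{j-1}+k_j)}{B(k_{j-1})}.
\]

The variables $z_0,\dots,z_q$ are independent and symmetric. After multiplication by $z_0$, a term has zero mean unless $k_0$ is odd and every $k_{j-1}+k_j$ is even. So only the terms in which {\it all} the $k_j$ are odd remain. For these, $m_j=(k_{j-1}+k_j)/2$ is a positive integer.

The number $B(k)$ counts the monomials of degree $k$ in $n$ variables, so $B(k+k')\leq B(k)B(k')$. Using this twice gives $B(2m_j)\leq B(m_j)\{B(k_{j-1})B(k_j)\}^{1/2}$. Since also $B(k)\leq n^k$,
\[
c_k\leq n^{(k_0+k_q)/2}\prod_{j=1}^q4^{m_j}B(m_j).
\]
Denote by $(x)_m$ the rising factorial. For $m\geq1$ and $1\leq j\leq q$, the condition $M_j\geq2n$ gives
\[
B(m)\,\Ex z_j^{2m}=\frac{(1/2)_m}{m!}\cdot\frac{(n)_m}{(M_j/2)_m}\leq\frac n{M_j}.
\]
Finally $\prod_{j=1}^q4^{m_j}=2^{k_0+k_q}\prod_{j=1}^{q-1}4^{k_j}$. Summing over odd $k_0,\dots,k_q$, we obtain
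\[
\TV(Q_+,Q_-)^2\leq\frac{2\sqrt n\lambda_0^2}{1-4n\lambda_0^4}\cdot\frac{2\sqrt n\lambda_q^2}{1-4n\lambda_q^4}\cdot\Bigl(\frac{4\lambda^2}{1-16\lambda^4}\Bigr)^{q-1}\prod_{j=1}^q\frac n{M_j},
\]
which implies the assertion.
\end{proof}

\subsection{Proofs of Section \ref{sec:ex}}
Constants may now also depend on the class and on the exponents. We put $T=(\log n)^{C_0}$, with $C_0$ sufficiently large. All radii used below exceed a negative power of $n$, so $L=O(\log n)$.

\paragraph{Linear functionals.}
\begin{proof}[Proof of Proposition \ref{prop:poly}]
(i) Put $A(r)=1+\sigma^2/r^2$ and $x=\log\{r^{-1/s}/A(r)\}$. When $N(r)$ is replaced by a constant multiple of $r^{-1/s}$, the logarithm of the $q$-th term in \eqref{formula} becomes
\[
\frac1s\log\frac1r-\frac{x}{q+1}-\frac{\tau(q+1)}{2s}+O(1),
\]
uniformly in $q$, $r$ and $\sigma$. For $x\leq0$ the maximum is attained, up to $O(1)$, at $q=0$. For $x>0$ it is attained, up to $O(1)$, at $q+1=\lceil(2sx/\tau)^{1/2}\rceil$. For this $q$ we have $r\kappa^{-q}\to0$ as $r\to0$, so the lower estimate in \eqref{poly} applies to every factor. The upper estimate holds for all $r>0$. Therefore, with
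\[
G(r):=r^{-1/s}\exp\Bigl\{-\Bigl(\frac{2\tau}s\log_+\frac{r^{-1/s}}{A(r)}\Bigr)^{1/2}\Bigr\},
\]
we have $\un(r)\asymp\on(r,1)\asymp A(r)+G(r)$ as $r\to0$. For $y\geq1$, subadditivity of the square root gives
\begin{equation}\label{growth}
G(r/y)\geq y^{1/s}e^{-C\sqrt{\log y}}\,G(r)\geq c\,y^{1/(2s)}G(r).
\end{equation}

Let $\varphi=\log\{n/(1+\sigma^2n^{2s})\}$ and $\chi=(2s\tau\max(\varphi,0))^{1/2}$. The second term of \eqref{rstar} is $r'=n^{-s}e^{-\chi}$. At $r=r'$ we have $x=\varphi+O(\chi)$, and hence $(2\tau\max(x,0)/s)^{1/2}=\chi/s+O(1)$. This shows $G(r')\asymp n$.

By \eqref{growth}, it follows that $\on(Tr_n^*,1)\leq C(1+nT^{-c})$. Since $r_n^*\leq2\max(\sigma/\sqrt n,r')$, we also get $\un(r_n^*/T)\geq cnT^{c}$. Apply Theorems \ref{theo:upper} and \ref{theo:lower} at these two radii. The claim follows because $\Omega_\ell(r)\leq\Omega_\ell(Tr)\leq T\Omega_\ell(r)$.

(ii) Compute \eqref{est} from one half of the sample, with $r=T(\sigma+n^{-s})$ and $k=\max(1,\oN(r))$. Then $\on(r,k)\leq2k\leq C(1+nT^{-1/s})$, so Theorem \ref{theo:upper} applies. As $\dim\Psi_L\leq Lk$, it gives $\Ex|\widehat\beta-\beta|^2\leq CL^3r^2$.

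Choose $f$ by \eqref{HB} at the radius $r/\sqrt n$. After an arbitrarily small change of $f$, we have $S^{-1}f\in L^2[0,1]$. Add to $(f,\widehat\beta)$ the average of $\langle X_i,S^{-1}f\rangle(Y_i-\langle X_i,\widehat\beta\rangle)$ over the other half of the sample. The result is unbiased for $(f,\beta)$ and has variance at most $CL^3r^2|f|^2/n$. Now \eqref{HB} gives the claim.
\end{proof}

\paragraph{Pointwise estimation.}
\begin{proof}[Proof of Proposition \ref{prop:point}]
(i) We have $\ell(\psi_{2j})^2+\ell(\psi_{2j+1})^2\asymp j^{2l}$. Comparing the intersection of two coaxial ellipsoids with an ellipsoid, we find
\[
\Omega_\ell(r)^2\asymp\sum_j\ell(\psi_j)^2\min(r^2j^{2a},j^{-2p})\asymp r^{2\vartheta}.
\]
The claim follows from Proposition \ref{prop:poly}.

(ii) The upper bound follows from $\cN_\ups^d\subset\cG_\ups^d$. For the lower bound we run the proof of Theorem \ref{theo:lower} with $d_0$ in place of $d$, and with a particular choice of $h$ and the $V_j$. In the rest of this proof $\kappa$, $\bar d$ and $\lambda$ refer to $d_0$, which is taken close to one.

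For $j\geq0$ let $N_j=\lfloor c_1(r\kappa^{1-j})^{-1/s}\rfloor$, where $c_1=\rho^{1/(2s)}/2$, and let $V_j=\spn\{\psi_i:N_j<i\leq2N_j\}$. The ball of radius $r\kappa^{1-j}$ in $V_j$ lies in $\cF$. For small $\kappa$ these frequency bands are disjoint. The best $h\in V_0$ with $|h|=\kappa r$ satisfies $\ell(h)\asymp rN_0^{l+a+1/2}\asymp r^\vartheta$. The proofs of Theorem \ref{theo:lower} and Proposition \ref{prop:poly} apply without change to these $N_j$, and they give the stated bound.

It remains to check that the operators \eqref{S} belong to $\cN_\ups^d$. For $1\leq j\leq q$, the weights $\ups_i^{1/2}$ vary over the bands of $V_{j-1}$ and $V_j$ by a factor of at most $(4\kappa^{-1/s})^a$. The operator $U$ maps $V_j$ into $V_{j-1}$. Hence $D^{1/2}[U]D^{-1/2}$ and $D^{1/2}[U^*]D^{-1/2}$ have norm at most $4^a\kappa^{-a/s}$. Since $\lambda\leq\kappa$,
\[
\|D^{1/2}[S]D^{-1/2}-I\|\leq(\bar d-1)+2\bar d\,4^a\kappa^{1-a/s}.
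\]
As $a<s$, this is at most $1-1/d$ when $d_0$ is close enough to one. The matrix of $\Gamma$ is $(D^{1/2}[S]D^{-1/2})D$, so $\Gamma\in\cN_\ups^d$.
\end{proof}

\paragraph{Prediction, derivatives and weak norms.}
\begin{proof}[Proof of Proposition \ref{prop:norm}]
We begin with the lower bound. The term $r_n^*$ follows from Proposition \ref{prop:poly} applied to $\ell(\beta)=\beta_1$. For the other two terms take the Gaussian model with $S=I$.

If $\sigma>0$, let $m=\lceil(n/\sigma^2)^{1/(2s+1)}\rceil$ and consider the slopes $c\,m^{-p-1/2}\sum_{m<j\leq2m}\pm\psi_j$. For small $c$ they lie in $\cF$, and neighboring vertices of this cube have Kullback--Leibler divergence at most one. Assouad's lemma (\cite{Ts09}, Chapter 2) gives the first term.

Next let $\beta$ be uniform on the sphere $|\beta|=cn^{-s}$ in $\spn\{\psi_j:2n<j\leq4n\}$. Given the regressors, the map $\beta\mapsto(\langle X_i,\beta\rangle)_{i\leq n}$ has a kernel of dimension at least $n$ in this space. Changing the sign of the component of $\beta$ in the kernel preserves both the prior and the data. Hence every estimator has Bayes risk at least $c^2n^{-2s}/2$ for the loss $|\cdot|^2$ restricted to this space. This gives the second term.

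For the upper bound, let $\delta$ be $T$ times the claimed rate and put $m=\delta^{-1/(p-t)}$. For each $k=2^i\leq m$, estimate the coefficients with $k\leq j<2k$ by \eqref{est} with the radius $r(k)=\delta k^{-(t+a)}$. Estimate the remaining coefficients by zero, which contributes at most $\rho\delta^2$ to the squared risk. If Theorem \ref{theo:upper} applies to the pair $(r(k),k)$, the corresponding block contributes at most $Ck^{2(t+a)}L^3r(k)^2=CL^3\delta^2$. There are $O(\log n)$ blocks, so it remains to check the condition on $n$.

Replace $\oN(r)$ by its majorant $Cr^{-1/s}$. The logarithm of each term in $\on(r(k),k)$ is then a convex function of $\log k$. It therefore suffices to consider $k=1$ and $k=m$. At $k=1$ we have $r(1)\geq Tr_n^*$, and the proof of Proposition \ref{prop:poly} bounds all the terms by $C(1+nT^{-c})$. At $k=m$ we have $r(m)=m^{-s}$, and every factor of each geometric mean is at most $Cm(1+\sigma^2m^{2s})\leq CnT^{-c}$. The condition of Theorem \ref{theo:upper} thus holds for large $C_0$ and $n$.
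\end{proof}

\end{document}
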